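# Optimal agent-state based policies for POMDPs are almost always eventually periodic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reinforcement learning in partially observable Markov decision processes (POMDPs) usually relies on an agent state, such as a stack of recent observations. An agent state need not be Markov, so the best policy based on it is in general an infinite sequence of decision rules. Periodic policies have been proposed as a finite substitute. We show that, apart from a finite transient, they are typically exact. For an open set of discounted POMDPs of full Lebesgue measure, every optimal agent-state based policy is eventually deterministic and periodic. This holds for memoryless policies and for stacks with fewer frames than hidden states. It holds for stacks of any length if the reward may depend on the agent state. The proof shows that near-optimal behavior eventually has a uniform action gap. We use this gap to give a Q-learning algorithm that finds an exactly optimal policy in finite time, under a broad class of exploration schemes and without being told the period. Finally, we show that adding the last action to the agent state destroys periodicity on a set of models of positive measure.

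## 1 Introduction

In a finite Markov decision process (MDP), some stationary deterministic policy is optimal, and Q-learning identifies one after finitely many steps. Both facts fail when the agent acts on a finite summary of its history, called an *agent state* [SJJ94]. This paper asks what replaces them.

**Planning with an agent state.** An optimal agent-state based policy is described by the designer's dynamic program [Wit73, Mah08, SM24]. Its state is the joint distribution of the hidden state and the agent state, and its actions are decision rules. The solution is an infinite sequence of rules, which need not have a finite description.

**Learning with an agent state.** Sinha, Geist and Mahajan [SGM24] proposed learning periodic policies, and proved that their algorithm, PASQL, converges. Its limit depends on the behavior policy and need not be the best policy of the chosen period. They leave open how to choose the period, how to choose the behavior policy, and how to treat $\epsilon$-greedy exploration.

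**Limitation of periodic policies.** An example with infinitely many states in [SGM24] shows that no period need be optimal. Three states already suffice, by a familiar property of Markov chains (see [AAGT15]).

**Example 1.** The state lies in $\mathbb Z/3\mathbb Z$, starts at $0$, and is never observed. Whatever the action, it increases by $0,1,2$ with probabilities $\frac47,\frac27,\frac17$. Action $0$ pays nothing and action $1$ pays $\mathbb 1\{s=0\}-\frac13$. We have
$$\mathbb P(S_{t+1}=0)-\tfrac13=\tfrac23\,7^{-t/2}\cos(t\vartheta),\qquad \vartheta=\arctan(\sqrt3/5).$$
The number $e^{2i\vartheta}$ lies in $\mathbb Q(\sqrt{-3})$ and is not a sixth root of unity, so $\vartheta/\pi$ is irrational. The optimal action follows the sign of $\cos(t\vartheta)$ and is not eventually periodic.

**The main idea.** Example 1 is aperiodic because the two actions come arbitrarily close to a tie. We show that such near-ties are exceptional. Any given near-tie of length $n$ occurs on an exponentially small set of models, but there are too many candidates for a union bound. We therefore alternate between two estimates. If there are few near-optimal sequences of rules, then most models have few near-ties. If a model has few near-ties, then it has even fewer near-optimal sequences. After finitely many rounds no near-tie is left.

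Our contributions are the following.

1. We prove that optimal agent-state based policies are eventually periodic for almost every POMDP, with a tail bound on the period (Theorem 1).
2. We derive this from a uniform action gap, which holds in general families of models that forget their initial condition (Theorem 2).
3. We give a model-free algorithm whose greedy policy becomes exactly optimal, including under $\epsilon$-greedy exploration (Theorem 3).
4. We show that Theorem 1 is false when the agent state contains the last action (Theorem 4).

## 2 Eventual periodicity and exact Q-learning

### 2.1 Model for POMDPs

The sets $\mathsf S,\mathsf Y,\mathsf A,\mathsf Z$ of states, observations, actions and agent states are finite, with $|\mathsf A|\ge2$. A *model* consists of a kernel $P(s',y'\mid s,a)$, a reward $r(s,a)$ and a discount factor $\gamma\in(0,1)$. The agent state evolves as $Z_{t+1}=\phi(Z_t,Y_{t+1},A_t)$ for a fixed function $\phi$. The pair $(S_1,Z_1)$ has distribution $\xi_1$.

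An agent-state based policy $\pi=(\pi_1,\pi_2,\dots)$ draws $A_t\sim\pi_t(\cdot\mid Z_t)$. It is *optimal* if it maximizes $\mathbb E\sum_t\gamma^{t-1}r(S_t,A_t)$ among such policies. It is *eventually periodic* with period $L$ if $\pi_{t+L}=\pi_t$ for all large $t$.

**The designer's dynamic program.** Let $\mathsf D=\mathsf A^{\mathsf Z}$ be the set of deterministic decision rules. A rule $d$ defines a stochastic matrix and a column vector on $\mathsf S\times\mathsf Z$:
$$P_d\big((s,z),(s',z')\big)=\sum_{y}P(s',y\mid s,d(z))\,\mathbb 1\{z'=\phi(z,y,d(z))\},\qquad r_d(s,z)=r(s,d(z)).$$
A *word* is a sequence of rules. For $w=d_1\cdots d_n$, put $P_w=P_{d_1}\cdots P_{d_n}$. For a distribution $\xi$, written as a row vector, and a finite or infinite word $w$, put
$$J(\xi,w)=\sum_{t\le|w|}\gamma^{t-1}\xi P_{d_1\cdots d_{t-1}}r_{d_t}.$$
Let $V(\xi)$ be the maximum of $J(\xi,\cdot)$ over infinite words, and define
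$$Q(\xi,d)=\xi r_d+\gamma V(\xi P_d),\qquad g(\xi,d)=V(\xi)-Q(\xi,d).$$
The *gap* $g$ is nonnegative and $\min_d g(\xi,d)=0$. A stochastic policy is a mixture of infinite words, obtained by drawing all $d_t(z)\sim\pi_t(\cdot\mid z)$ independently. Hence $V(\xi_1)$ is the optimal performance.

### 2.2 Establishing eventual periodicity

A *reset string* for $z\in\mathsf Z$ is a nonempty string of observations that drives every agent state to $z$, whatever actions are taken.

**Assumption 1.** Every agent state has a reset string of length less than $|\mathsf S|$.

This holds for the stack $Z_t=(Y_{t-k+1},\dots,Y_t)$ when $k<|\mathsf S|$. In particular, it holds for memoryless and open-loop policies whenever $|\mathsf S|\ge2$.

**Theorem 1.** *Under Assumption 1, there is an open set of models $(P,r,\gamma)$ of full Lebesgue measure with the following property. Each model in it admits an integer $M$ and a map $\psi:\mathsf D^M\to\mathsf D$ such that, for every initial distribution, every optimal policy is deterministic after time $M$ and satisfies*
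$$\pi_t=\psi(\pi_{t-M},\dots,\pi_{t-1})\qquad\text{for all }t>2M.\tag{1}$$
*In particular, every optimal policy is periodic from time $M+|\mathsf D|^M$ on, with period at most $|\mathsf D|^M$.*

*Moreover, fix $p_0>0$, $R<\infty$ and $\bar\gamma<1$, and consider the models with $P\ge p_0$ entrywise, $|r|\le R$ and $\gamma\le\bar\gamma$. There are $C,a>0$ such that, for every $n$, one can take $M\le n$ outside a set of measure $Ce^{-an}$.*

The proof is in App. C. We note several features of the result.

- There is no restriction on the discount factor, the speed of mixing, or the quality of the agent state.
- In each of these compact sets of models, the period exceeds $\ell$ on a set of measure at most $C'\ell^{-a'}$, for some $C',a'>0$.
- Typically, no stationary or periodic policy that randomizes is optimal.
- The transient is due to the initial condition. The distributions along an optimal policy converge to a cycle. By continuity of $g$, a purely periodic policy is optimal from each point of that cycle.

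### 2.3 Characterizing the action gap

Call $w=d_1\cdots d_n$ *$\varepsilon$-greedy from $\xi$* if $g(\xi P_{d_1\cdots d_{t-1}},d_t)\le\varepsilon$ for all $t\le n$. Call it *$\varepsilon$-greedy* if this holds for some $\xi$.

**Definition 1.** Let $\kappa>0$. A model has *margin $(n,\kappa)$* if, for every $\xi$ and every $w\in\mathsf D^n$ that is $\kappa$-greedy from $\xi$, exactly one rule $d$ satisfies $g(\xi P_w,d)\le\kappa$.

Margin $(n,\kappa)$ implies margin $(n',\kappa')$ whenever $n'\ge n$ and $0<\kappa'\le\kappa$.

Consider a family in which $(P,r,\gamma)$ is an affine function of $\theta\in\Theta$, where $\Theta\subset\mathbb R^p$ is compact and convex with nonempty interior. Here $\phi$ is arbitrary, the reward may also depend on $z$, and $0\le\gamma\le\bar\gamma<1$.

**Assumption 2 (forgetting).** There are $C$ and $\lambda\in(0,1)$ such that $\|(\xi-\xi')P_w\|_1\le C\lambda^{|w|}$ for all $\theta$, all distributions $\xi,\xi'$ and all words $w$.

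**Assumption 3 (distinguishable rules).** For each pair $d\ne d'$, there are $\beta>0$ and a parameter in $\Theta$ with $\gamma=0$ at which $|\xi P_w(r_d-r_{d'})|\ge\beta$ for all $\xi$ and all sufficiently long $w$.

**Theorem 2.** *Suppose Assumptions 2 and 3 hold, and fix $\eta\in(\max\{\lambda,\bar\gamma\},1)$. There are $C,a>0$ such that, for all $n$,*
$$\operatorname{Leb}\{\theta\in\Theta:\text{ the model does not have margin }(n,\eta^n)\}\le Ce^{-an}.$$

The proof is in App. B. The next statement, proved in App. A, connects margins to periodicity.

**Proposition 1.** *Suppose a model satisfies the bound in Assumption 2 and has margin $(n,\kappa)$. Then it has the property stated in Theorem 1, for any $M\ge n$ with $C_0\lambda^M\le\kappa$. The constant $C_0$ depends only on the constant in Assumption 2 and a bound on $\|r\|_\infty/(1-\gamma)$.*

Theorem 2 also applies with the kernel held fixed, and then Assumption 1 is not needed.

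**Corollary 1.** *Fix $\phi$, $r$ and a kernel that satisfies the bound in Assumption 2. Suppose there is $\beta>0$ such that each agent state has probability at least $\beta$ under $\xi P_w$, for all $\xi$ and all long $w$. Then, for almost every $(b,\gamma)\in\mathbb R^{\mathsf Z\times\mathsf A}\times(0,1)$, the model with reward $r(s,a)+b(z,a)$ has a margin, and all its optimal policies are eventually periodic.*

This covers every strictly positive kernel with an observation stack of any length.

### 2.4 RWQL: Q-learning on a window of decision rules

Equation (1) suggests replacing the clock of PASQL by the last $m$ decision rules. We call the resulting algorithm *rule-window Q-learning*.

At time $t$ the learner has a rule $d_t$, plays $d_t(Z_t)$, and receives the reward $R_t$. It may also restart the system from $\xi_1$; time $1$ counts as a restart. The window $w_t$ lists the rules used since the last restart and before time $t$, truncated to the last $m$. Write $w\oplus d$ for $wd$ truncated in the same way. The update is
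$$\hat Q_{t+1}(w,d)=\hat Q_t(w,d)+\alpha_t(w,d)\Big[R_t+\gamma\max_{d'}\hat Q_t(w\oplus d,d')-\hat Q_t(w,d)\Big],\tag{RWQL}$$
where $\alpha_t(w,d)\in[0,1]$ vanishes unless $(w,d)=(w_t,d_t)$. The *greedy policy* of a table repeatedly picks a maximizing rule and updates the window.

Let $\mathsf W$ be either $\mathsf D^m$, for which a single trajectory suffices, or the set of all words of length at most $m$, which requires restarts.

**Assumption 4.** The rule $d_t$, the rates $\alpha_t$, and the decision to restart at time $t$ are determined by the data up to time $t-m$ and an independent random seed. Almost surely, $\sum_t\alpha_t(w,d)=\infty$ and $\sum_t\alpha_t(w,d)^2<\infty$ for all $(w,d)\in\mathsf W\times\mathsf D$.

This permits $\epsilon$-greedy exploration with a delay of $m$ steps. At time $t$ the window $w_{t+m}$ is already known. The learner can choose $d_{t+m}$ greedily from $\hat Q_t$ with probability $1-\epsilon$, and uniformly otherwise.

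**Theorem 3.** *Suppose the model satisfies the bound in Assumption 2 and the learner satisfies Assumption 4. Then, almost surely,*
$$\limsup_{t\to\infty}\ \max_{w\in\mathsf W,\,d\in\mathsf D}\big|\hat Q_t(w,d)-Q(\xi_1P_w,d)\big|\le C\lambda^m,$$
*where $C$ depends only on the model.*

*If the model also has margin $(n,\kappa)$, there is $m_0$, independent of the learner, with the following property. For every $m\ge m_0$, almost surely, for all large $t$:*

1. *From any distribution and after any $m$ initial rules, the greedy policy of $\hat Q_t$ uses only rules of gap zero after its first $n$ decisions.*
2. *If $\mathsf W$ contains all words of length at most $m$, the greedy policy started from the empty window is exactly optimal for $\xi_1$.*

The proof is in App. D. The models in the open set of Theorem 1 satisfy both hypotheses. For them, the behavior policy does not affect the final performance, and no period has to be guessed. Every sufficiently long window works, whereas the best performance with period $L$ is not monotone in $L$ [SGM24].

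## 3 An agent state that contains the last action

Some restriction on the agent state is necessary.

**Theorem 4.** *Let $Z_t=(A_{t-1},Y_t)$, with $|\mathsf S|=7$, $|\mathsf A|=6$ and $|\mathsf Y|=2$. There are an initial distribution and a nonempty open set of models with strictly positive kernels such that, for almost every model in this set, no optimal policy is eventually periodic.*

The construction is in App. E. By repeating an action, the agent can remember indefinitely which of two tracks it is on. The tracks share an exit, and an optimal policy must keep their probabilities comparable. A periodic schedule almost never drains them at the same exponential rate. This is the mechanism behind Matula's analysis of optimal search [Mat64]. The new point is that it survives perturbation of all the entries of the model.

## 4 Related work

**Q-learning with agent states.** Convergence to a limit that depends on the behavior policy, with error bounds, is proved in [KY23, SGM24]. Committed Q-learning [EVM26] finds the best stationary reactive policy for deterministic observations under a structural condition called rewire-robustness. Theorem 3 instead competes with all non-stationary agent-state based policies. Its stochastic approximation argument is standard [JJS94], and truncating the past is in the spirit of [KY23]. Exactness comes from Theorem 2.

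**Finite descriptions of optimal policies.** Sondik's finitely transient policies [Son78] have finite descriptions because their beliefs eventually avoid the decision boundaries. Our margin is a condition of this kind, and we prove that it is typical for the designer's problem. In sensor scheduling, periodic schedules approximate the optimal average cost arbitrarily well [ZZH+14].

**Piecewise contractions.** The optimal update of $\xi$ is, in a suitable norm, a piecewise contraction. Such maps are asymptotically periodic when the attractor avoids the discontinuities [CGMU16], which is the principle behind Proposition 1. Typical periodicity is known for several families [BD09, NPR14, JL25, GP26]. In those works the partition is given. Here it is defined implicitly by the value function, and we assume nothing about its geometry.

**Ergodic optimization.** Hunt and Ott [HO96] conjectured that optimal orbits for time averages are typically periodic. Contreras [Con16] proved a topological version. Hao, Koval and Li [HKL26] proved a probabilistic version for subshifts of finite type, and their proof also begins by reducing entropy. Both results perturb the objective in an infinite-dimensional space. We treat the discounted criterion and vary only the finitely many entries of a POMDP. Bounding the parameters for which two symbolic sequences nearly coincide is the transversality method (see [Sol95]).

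## 5 Discussion

**Exact planning.** Comparing the optimal discounted value with a threshold is undecidable, even without observations [MHC03]. However, margin $(n,\kappa)$ says that finitely many computable continuous functions of $\xi$ exceed $\kappa$ on the simplex. This can be verified in finite time when it is true. For rational models in the open set of Theorem 1, one can therefore search for a margin and then compare finitely many eventually periodic policies. This yields the exact optimum.

**Decentralized control.** The proofs of Theorems 1 and 2 do not use that $\mathsf D$ contains every rule. Restricting $\mathsf D$ to products of local rules gives the same conclusions for decentralized POMDPs whose joint agent state satisfies the assumptions.

**Cost of learning.** RWQL stores about $|\mathsf D|^{m+1}$ numbers, and our constants are poor. We make no claim of efficiency. Optimizing memoryless policies is already NP-hard [Lit94].

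**Open cases.** We do not know whether Theorem 1 holds for the long-run average reward. We also do not know whether it holds for stacks of $|\mathsf S|$ or more frames when the reward depends only on $(s,a)$.

## A Proposition 1: A margin implies periodicity

In the appendices, $C$ denotes a constant that depends only on the model or the family, and may change from line to line.

We use two elementary facts. First, telescoping the definition of $g$ gives, for $w=d_1\cdots d_n$,
$$V(\xi)-J(\xi,w)=\sum_{t=1}^n\gamma^{t-1}g(\xi P_{d_1\cdots d_{t-1}},d_t)+\gamma^nV(\xi P_w).\tag{2}$$
Thus, for $\gamma>0$, an infinite word is optimal exactly when all its gaps vanish.

Second, $J(\cdot,u)$, $V$ and $Q(\cdot,d)$ are Lipschitz in $\ell_1$ with constant $\|r\|_\infty/(1-\gamma)$. If $f$ is one of these functions, or $g(\cdot,d)$, then Assumption 2 gives
$$|f(\xi P_w)-f(\xi'P_w)|\le C_0\lambda^{|w|}.\tag{3}$$

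Fix a reference distribution $\xi^\circ$. For $w\in\mathsf D^M$, let $\psi(w)$ be a rule of gap zero at $\xi^\circ P_w$.

Let $d_1d_2\cdots$ be optimal from $\xi$. Take $t>M$ and put $w=d_{t-M}\cdots d_{t-1}$. At the distribution reached at time $t$, the rule $d_t$ has gap zero, and $\psi(w)$ has gap at most $\kappa$ by (3). The preceding $n$ rules have gap zero, so the margin forces $d_t=\psi(w)$.

Now write an optimal stochastic policy as a random word with independent letters. This word is almost surely optimal. For $t>M$, its letter $d_t$ is both a function of the earlier letters and independent of them, so it is almost surely constant. This proves determinism after time $M$, and also (1).

Finally, two of any $|\mathsf D|^M+1$ consecutive windows in (1) coincide. This gives the bounds on the period and the transient. ∎

## B Theorem 2: Almost every model has a margin

The proof has four steps. The first two show that a given near-tie is unlikely. The last two are the counting estimates that we iterate.

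### B.1 Step 1: Dependence on the parameter

**Lemma 1.** *The functions $\theta\mapsto J_\theta(\xi P^\theta_w,u)$ extend holomorphically to a fixed complex neighborhood of $\Theta$. They are bounded there uniformly in $\xi,w,u$. Consequently,*
$$|g_\theta(\xi P_w^\theta,d)-g_{\theta'}(\xi P_w^{\theta'},d)|\le C|\theta-\theta'|\qquad(\theta,\theta'\in\Theta).\tag{4}$$

*Proof.* Extend the affine parametrization to $\mathbb C^p$. The rows of $P_d$ still sum to one, so the space $H$ of complex row vectors with sum zero is invariant.

By Assumption 2, there is $n_1$ such that every product of $n_1$ matrices has norm at most $1/4$ on $H$ for $\theta\in\Theta$. There are finitely many such products. On a small complex neighborhood their norms are therefore at most $1/2$, and also $|\gamma|\le(1+\bar\gamma)/2$. On this neighborhood the norm of $P_w$ on $H$ decays exponentially in $|w|$, uniformly. The identity
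$$\xi P_{d_1\cdots d_n}=\xi+\sum_{t=1}^n(\xi P_{d_t}-\xi)P_{d_{t+1}\cdots d_n}$$
then bounds $\xi P_w$ uniformly. Hence the series defining $J$ converges uniformly and is uniformly bounded.

Cauchy's estimate makes these functions uniformly Lipschitz on the convex set $\Theta$. Both $V$ and $Q$ are suprema of them, which gives (4). ∎

The next lemma is a standard estimate of Cartan type. We include a proof.

**Lemma 2.** *Let $f$ be holomorphic with $|f|\le1$ on the complex $\rho$-neighborhood of $\Theta$. Suppose $|f(\theta_*)|\ge\beta>0$ for some $\theta_*\in\Theta$. Then*
$$\operatorname{Leb}\{\theta\in\Theta:|f(\theta)|\le\varepsilon\}\le C\varepsilon^c\qquad(\varepsilon>0),$$
*where $C,c>0$ depend only on $\Theta,\rho,\beta$.*

*Proof.* For $\theta\in\Theta$, the function $F(\zeta)=f(\theta_*+\zeta(\theta-\theta_*))$ is holomorphic on the $(\rho/\operatorname{diam}\Theta)$-neighborhood of $[0,1]$. Let $\chi$ map this neighborhood conformally onto the unit disc, with $\chi(0)=0$. Put $G=F\circ\chi^{-1}$. Choose $\sigma<\sigma'<1$ with $|\chi|\le\sigma$ on $[0,1]$.

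By Jensen's formula, $G$ has at most $N=1+\lfloor\log\beta/\log\sigma'\rfloor$ zeros of modulus at most $\sigma'$. Divide $G$ by their Blaschke factors to obtain $G_1$. Then $|G_1|\le1$, $|G_1(0)|\ge\beta$, and $G_1$ has no zeros in that disc. Harnack's inequality for $-\log|G_1|$ gives
$$|G_1(\zeta)|\ge\beta^{(\sigma'+\sigma)/(\sigma'-\sigma)}\qquad(|\zeta|\le\sigma).$$
The Blaschke factor of a zero $\zeta_j$ has modulus at least $|\zeta-\zeta_j|/2$. So, for small $\varepsilon$ and $t\in[0,1]$, the inequality $|F(t)|\le\varepsilon$ puts $\chi(t)$ within $C\varepsilon^{1/N}$ of one of these zeros. Since $\chi$ is bi-Lipschitz on $[0,1]$, such $t$ form a set of length at most $C\varepsilon^{1/N}$.

Apply this to every segment from $\theta_*$ to the boundary of $\Theta$, and integrate in polar coordinates. Enlarging $C$ covers the remaining values of $\varepsilon$. ∎

### B.2 Step 2: A given fork is unlikely

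An *$n$-fork* at $\theta$ is a triple $(w,u,v)\in(\mathsf D^n)^3$ such that $u$ and $v$ begin with different rules, and both $wu$ and $wv$ are $\eta^n$-greedy. Let $\mathsf F_\theta(n)$ be the set of $n$-forks. By continuity and compactness of the simplex, a given word is $\varepsilon$-greedy on a closed set of parameters. All parameter sets below are therefore measurable.

Subwords of an $\varepsilon$-greedy word are $\varepsilon$-greedy. Every $\varepsilon$-greedy word can also be extended indefinitely by rules of gap zero. A failure of the margin thus produces a fork, so
$$\mathsf F_\theta(n)=\emptyset\quad\Longrightarrow\quad\text{the model has margin }(n,\eta^n).\tag{5}$$

For a triple in which $u$ and $v$ begin with different rules, define
$$\Delta(\theta)=J_\theta(\xi^\circ P^\theta_w,u)-J_\theta(\xi^\circ P^\theta_w,v).$$
If $wu$ is $\eta^n$-greedy from $\xi$, then (2) gives $|J(\xi P_w,u)-V(\xi P_w)|\le C\eta^n$. By (3), the same bound holds with $\xi^\circ$ in place of $\xi$. The same argument applies to $v$. Hence $|\Delta(\theta)|\le C\eta^n$ whenever the triple is a fork at $\theta$.

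When $\gamma=0$, we have $\Delta=\xi^\circ P_w(r_{u_1}-r_{v_1})$. Assumption 3 therefore bounds $\max_\Theta|\Delta|$ away from zero, uniformly over all triples, for large $n$. By Lemmas 1 and 2, there is $c>0$ such that, for all large $n$ and all triples,
$$\operatorname{Leb}\{\theta:(w,u,v)\in\mathsf F_\theta(n)\}\le C\eta^{cn}.\tag{6}$$

### B.3 Step 3: Few greedy words imply few forks

Let $\mathsf G_\theta(m)$ be the set of $\eta^m$-greedy words of length $m$, and put
$$\Theta(h,m)=\{\theta:|\mathsf G_\theta(m)|\le\eta^{-hm}\}.$$
Define $h_0>0$ by $\eta^{-h_0}=|\mathsf D|$, so that $\Theta(h_0,m)=\Theta$. Fix an integer
$$q\ge\max\{2,\ 8p/c,\ 8h_0/c\}.$$
In the next two lemmas, $0<h\le h_0$ and $n=qm$, where $m$ exceeds a constant that depends only on the family and $\eta$.

**Lemma 3.** *Outside a set of measure $C\eta^{cn/4}$, every $\theta\in\Theta(h,m)$ satisfies*
$$|\mathsf F_\theta(n)|\le\eta^{-(3h-c/2)n}.\tag{7}$$

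*Proof.* Partition $\Theta$ into at most $C\eta^{-2pm}$ cells of diameter at most $\eta^{2m}$. By the choice of $q$, there are at most $C\eta^{-cn/4}$ cells. In each cell that meets $\Theta(h,m)$, choose a point $\theta'\in\Theta(h,m)$.

Let $\theta$ lie in the same cell, and cut an $n$-fork at $\theta$ into $3q$ blocks of length $m$. Each block is $\eta^n$-greedy at $\theta$. By (4), it is greedy at $\theta'$ with tolerance $\eta^n+C\eta^{2m}\le\eta^m$. So each block belongs to $\mathsf G_{\theta'}(m)$.

All forks that occur anywhere in the cell therefore lie in one list of at most $\eta^{-3hn}$ triples. Summing (6) over the lists and the cells gives
$$\int_{\Theta(h,m)}|\mathsf F_\theta(n)|\,d\theta\le C\eta^{-cn/4}\,\eta^{-3hn}\,\eta^{cn}=C\eta^{-(3h-3c/4)n}.$$
Markov's inequality completes the proof. ∎

### B.4 Step 4: Few forks imply fewer greedy words

**Lemma 4.** *Suppose $\theta\in\Theta(h,m)$ satisfies (7). If $h<c/6$, then $\mathsf F_\theta(n)=\emptyset$. If $h\ge c/6$, then $\theta\in\Theta(h-c/30,\,3n)$.*

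*Proof.* If $h<c/6$, the right side of (7) is less than one. So assume $h\ge c/6$.

Let $\mathsf L_j$ be the set of $\eta^n$-greedy words of length $j$. Extending such a word and cutting it into blocks of length $m$ gives
$$|\mathsf L_j|\le\eta^{-hm\lceil j/m\rceil}.\tag{8}$$

For $w\in\mathsf L_n$, let $N(w,d)$ count the words $u\in\mathsf D^n$ that begin with $d$ and satisfy $wu\in\mathsf L_{2n}$. Let $d^*(w)$ maximize $N(w,\cdot)$. Call $wu\in\mathsf L_{2n}$ *light* if $u$ does not begin with $d^*(w)$. Let $\ell(w)$ count the light words with first half $w$.

We have $\ell(w)\le|\mathsf D|\,N(w,d^*(w))$. Pairing a light continuation of $w$ with one that begins with $d^*(w)$ gives a fork. Hence
$$\sum_w\ell(w)^2\le|\mathsf D|\,|\mathsf F_\theta(n)|.$$
By the Cauchy–Schwarz inequality, (7) and (8), the number of light words is at most
$$\big(|\mathsf L_n|\,|\mathsf D|\,|\mathsf F_\theta(n)|\big)^{1/2}\le|\mathsf D|^{1/2}\eta^{-(2h-c/4)n}.\tag{9}$$

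Now divide the words $d_1\cdots d_{3n}\in\mathsf L_{3n}$ into two classes.

*Class (i): $d_j=d^*(d_{j-n}\cdots d_{j-1})$ for all $n<j\le2n$.* The first third determines the middle third. This class has at most $|\mathsf L_n|^2\le\eta^{-2hn}$ words.

*Class (ii): the equality fails for some such $j$.* Put $i=j-n-1$. The word consists of a prefix in $\mathsf L_i$, a light word, and a suffix in $\mathsf L_{n-i}$. There are $n$ choices of $j$. By (8) and the choice of $q$,
$$|\mathsf L_i|\,|\mathsf L_{n-i}|\le\eta^{-h(n+m)}\le\eta^{-(h+c/8)n}.$$
By (9), this class has at most $n|\mathsf D|^{1/2}\eta^{-(3h-c/8)n}$ words.

Since $h\ge c/6$, we have $2h\le3h-c/8$. Also $\mathsf G_\theta(3n)\subset\mathsf L_{3n}$. Therefore, for large $m$,
$$|\mathsf G_\theta(3n)|\le\big(1+n|\mathsf D|^{1/2}\big)\eta^{-(3h-c/8)n}\le\eta^{-(h-c/30)3n}.\qquad∎$$

### B.5 Putting everything together

Let $h_j=h_0-jc/30$, and let $j_*$ be the first index with $h_{j_*}<c/6$. Then $h_{j_*}>0$, and $j_*$ depends only on the family and $\eta$. For large $m$, put $m_j=(3q)^jm$.

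Start from $\Theta(h_0,m_0)=\Theta$. For each $j<j_*$, Lemmas 3 and 4 show that $\Theta(h_j,m_j)$ is contained in $\Theta(h_{j+1},m_{j+1})$, up to a set of measure $C\eta^{cm/4}$. At $j=j_*$, they show that there is no $qm_{j_*}$-fork, outside one more such set.

Put $K=q(3q)^{j_*}$. By (5), the model has margin $(Km,\eta^{Km})$ outside a set of measure $C(j_*+1)\eta^{cm/4}$. For a general large $n$, take $m=\lfloor n/K\rfloor$ and use the monotonicity of margins. Enlarging $C$ covers small $n$. ∎

## C Theorem 1 and Corollary 1: Verifying the assumptions

Let $\Theta$ be the set of models with $P\ge p_0$, $|r|\le R$ and $0\le\gamma\le\bar\gamma$, written in affine coordinates. Enlarging $\Theta$ only strengthens the claim, so we may assume that $p_0$ is small, $R\ge1$ and $\bar\gamma>0$.

**Assumption 2.** Fix a state $s^*$ and a reset string $y_1\cdots y_k$ for some $z^*$. From any starting point and under any rules, the next $k$ state–observation pairs are $(s^*,y_1),\dots,(s^*,y_k)$ with probability at least $p_0^k$. The chain is then at $(s^*,z^*)$. Thus every product of $k$ matrices contracts differences of distributions by a factor of at most $1-p_0^k$.

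**Assumption 3.** Given $d\ne d'$, choose $z^*$ with $a^*:=d(z^*)\ne d'(z^*)$. Let $y_1\cdots y_k$ be a reset string for $z^*$ with $k<|\mathsf S|$. Label $k+1$ of the states $0,\dots,k$.

Define a kernel $P^0$ that ignores the action. From a state $j<k$, it moves to $j+1$ and emits $y_{j+1}$ with probability $\frac12$. All other transitions, from any state, go to $0$ and emit $y_1$. Consider the model with
$$P=(1-\varepsilon)P^0+\varepsilon\cdot\text{uniform},\qquad r(s,a)=\mathbb 1\{s=k,\ a=a^*\},\qquad\gamma=0.$$
After at least $k+1$ steps,
$$\mathbb P(S=k,Z=z^*)\ge\Big(\frac{1-\varepsilon}2\Big)^{k+1},\qquad\mathbb P(S=k,Z\ne z^*)\le k\varepsilon.$$
The first bound counts a jump to $0$ followed by the path $0\to1\to\dots\to k$. For the second, if $S=k$ and the last $k$ transitions came from $P^0$, then they emitted the reset string.

The quantity $\xi P_w(r_d-r_{d'})$ is at least the first probability minus the second. For a small fixed $\varepsilon$, it is bounded below by a positive constant. This model lies in $\Theta$ when $p_0\le\varepsilon/(|\mathsf S||\mathsf Y|)$.

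**Conclusion.** Theorem 2 now applies. For large $n$ we have $C_0\lambda^n\le\eta^n$, so Proposition 1 applies with $M=n$ to every model with margin $(n,\eta^n)$. This proves the tail bound.

Countably many sets $\Theta$ cover the models with strictly positive kernel, and the other models form a null set. So the models with a positive kernel and a margin have full measure. They also form an open set: by (4), all models close to one with margin $(n,\kappa)$ have margin $(n,\kappa/2)$. This proves Theorem 1. ∎

For Corollary 1, take $\theta=(b,\gamma)\in[-B,B]^{\mathsf Z\times\mathsf A}\times[0,\bar\gamma]$. Given $d(z^*)\ne d'(z^*)$, let $b$ equal $B$ at $(z^*,d(z^*))$ and zero elsewhere. The expected rewards of $d$ and $d'$ then differ by at least $B\beta-2\|r\|_\infty$, which is positive for large $B$. So Assumption 3 holds. Apply Theorem 2 and Proposition 1, and let $B\to\infty$ and $\bar\gamma\to1$ along a sequence. ∎

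## D Theorem 3: Convergence of RWQL

### D.1 Step 1: Splitting the error

Let $\mathcal H_t$ be generated by the learner's seed and the trajectory up to time $t$, including hidden states. For $t\le0$, it is generated by the seed alone. Put $\bar R_t=\mathbb E[R_t\mid\mathcal H_{t-m}]$.

All rules and restart decisions up to time $t$ are $\mathcal H_{t-m}$-measurable. Hence $\bar R_t=\xi P_{w_t}r_{d_t}$, where $\xi=\xi_1$ if $|w_t|<m$, and $\xi$ is the point mass at $(S_{t-m},Z_{t-m})$ otherwise. By Assumption 2 and (3),
$$|\bar R_t-\xi_1P_{w_t}r_{d_t}|\le C\lambda^m,\qquad|V(\xi_1P_{wd})-V(\xi_1P_{w\oplus d})|\le C\lambda^m.$$

Let $E_t(w,d)=\hat Q_t(w,d)-Q(\xi_1P_w,d)$, and let $\|E_t\|$ be its maximum modulus on $\mathsf W\times\mathsf D$. The set $\mathsf W$ is closed under $\oplus$. For each fixed $(w,d)\in\mathsf W\times\mathsf D$, we can therefore write
$$E_{t+1}=(1-\alpha_t)E_t+\alpha_t(R_t-\bar R_t)+\alpha_tU_t,\qquad|U_t|\le\gamma\|E_t\|+C\lambda^m.$$

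### D.2 Step 2: Bounding the error

Along each residue class of $t$ modulo $m$, the terms $\alpha_t(R_t-\bar R_t)$ are martingale differences. Their conditional variances are at most $C\alpha_t^2$. So their series converges almost surely, and the tails $T_t=\sum_{\tau\ge t}\alpha_\tau(R_\tau-\bar R_\tau)$ tend to zero. We have
$$E_{t+1}+T_{t+1}=(1-\alpha_t)(E_t+T_t)+\alpha_t(U_t+T_t).$$

The iterates are bounded by $\max\{\|\hat Q_1\|_\infty,\|r\|_\infty/(1-\gamma)\}$, so $e=\limsup_t\|E_t\|$ is finite. Since $\sum_t\alpha_t=\infty$, the last display gives $e\le\gamma e+C\lambda^m$. This is the first claim.

### D.3 Step 3: Exact optimality

For large $t$, Step 2 shows that a rule greedy for $\hat Q_t$ at $w\in\mathsf W$ has gap at most $C\lambda^m$ at $\xi_1P_w$. If $|w|=m$, then by (3) it has gap at most $C\lambda^m$ at $\xi P_w$ for every $\xi$. In both settings of the theorem, the greedy policy thus generates a $C\lambda^m$-greedy word from the actual distribution.

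Choose $m_0$ with $C\lambda^{m_0}\le\kappa$. After $n$ greedy decisions, the margin leaves only one rule with gap at most $\kappa$, and its gap is zero. This proves claim 1.

For claim 2, enlarge $m_0$ so that $C\lambda^{m_0}$ is below every positive element of the finite set $\{g(\xi_1P_w,d):|w|<n,\ d\in\mathsf D\}$. Then the first $n$ gaps vanish too, and (2) shows that the policy is optimal. ∎

## E Theorem 4: Aperiodicity on a set of positive measure

**The nominal model.** Let $i\in\{1,2\}$ and $y\in\{0,1\}$. The states are $(i,y)$, $\mathrm{exit}_i$ and $\mathrm{end}$. The actions are $\mathrm{wait}_i$, $\mathrm{go}$, $\mathrm{claim}_i$ and $\mathrm{rest}$. Every observation $y'$ is a fresh fair bit, and $\gamma=\frac12$.

The action $\mathrm{wait}_i$ leads to $(i,y')$. The action $\mathrm{go}$ leads from $(i,y)$ to $\mathrm{exit}_i$, and from all other states to $\mathrm{exit}_1$. The remaining actions lead to $\mathrm{end}$. The table lists the *legal* actions and their rewards. Every other action pays $-100$.

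| State | Legal actions | Reward |
|---|---|---|
| $(i,0)$ | $\mathrm{wait}_i$ | $0$ |
| $(i,1)$ | $\mathrm{wait}_i$, $\mathrm{go}$ | $0$ |
| $\mathrm{exit}_i$ | $\mathrm{claim}_1$, $\mathrm{claim}_2$ | $1$ for $\mathrm{claim}_i$, $-10$ for the other |
| $\mathrm{end}$ | $\mathrm{rest}$ | $0$ |

Initially, $S_1=(i,y)$ and $Z_1=(\mathrm{wait}_i,y)$, with $(i,y)$ uniform. In the nominal model, the agent state determines the set of legal actions.

Consider the open set of models with strictly positive kernel whose entries are within a small $\delta$ of the nominal ones. Given any history of observations and actions, the next observation is fair up to $O(\delta)$. By Bayes' rule, the hidden state is the one indicated by the agent state with probability $1-O(\delta)$. After $\mathrm{go}$, this means one of the two exits, and it means $\mathrm{exit}_i$ if the preceding action was $\mathrm{wait}_i$.

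Suppose such a model has an eventually periodic optimal policy. By continuity of $J$, every word in the support of an optimal stochastic policy is optimal. So we may take the policy to be deterministic.

### E.1 Step 1: Only legal actions are used

At each agent state, replace every illegal action by a fixed legal one. The two policies agree until the first illegal action. From that time, the original policy earns at most $-99+O(\delta)$, and the new one earns at least $-20-O(\delta)$. So illegal actions have probability zero. The replacement preserves optimality and eventual periodicity, and we assume it has been made.

### E.2 Step 2: The tracks stay balanced

Say that the system is on *track $i$* at time $t$ if the last action was $\mathrm{wait}_i$. Let $\mu_i(t)>0$ be the probability of this event, and let $W_i(t)$ be the conditional discounted return from time $t$. Track $i$ *leaves* at time $t$ if the rule chooses $\mathrm{go}$ at $(\mathrm{wait}_i,1)$. The ratio $\mu_i(t+1)/\mu_i(t)$ is $\frac12+O(\delta)$ if the track leaves, and $1$ otherwise.

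The best nominal return on a track solves $W=\frac14+\frac14W$, so it equals $\frac13$. The following bounds hold for every legal policy, up to $O(\delta)$.

- Always, $W_i(t)\le\frac13$.
- If track $i$ does not leave at $t$, then $W_i(t)\le\frac16$.
- If it leaves at $t$, and the claim at $t+1$ is wrong for at least one observation, then $W_i(t)\le-\frac98+\frac1{12}<-1$.

From time $t$ on, the policy could let track $i$ always leave, let the other track $j$ wait forever, and make every claim after time $t$ equal to $\mathrm{claim}_i$. This does not affect trajectories that are off the tracks at time $t$. Optimality therefore gives
$$\mu_iW_i+\mu_jW_j\ge\tfrac13\mu_i-O(\delta)(\mu_i+\mu_j)\tag{10}$$
at every time. In particular, some track leaves infinitely often, since otherwise both returns would eventually be $O(\delta)$.

Suppose $\mu_j(t)\le\mu_i(t)/10$. Then (10) gives $W_i(t)\ge\frac3{10}-O(\delta)$. So track $i$ leaves at $t$, and the claim at $t+1$ is $\mathrm{claim}_i$ for both observations. Track $j$ cannot also leave at $t$. If it did, its return would be below $-\frac12$, while waiting forever would give it $O(\delta)$ and leave all other trajectories unchanged.

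Thus the ratio of the larger probability to the smaller one decreases whenever it is at least $10$. It starts at $1$ and grows by a factor of less than $3$ in one step. Hence
$$\tfrac1{30}\le\mu_1(t)/\mu_2(t)\le30\qquad\text{for all }t.\tag{11}$$

### E.3 Step 3: A periodic schedule is almost never balanced

Let $B_{i,y}$ be the positive matrix with entries $P(s',y\mid s,\mathrm{wait}_i)$. Consider the row vector $\big(\mathbb P(S_t=s,A_t=\mathrm{wait}_i)\big)_s$, whose entries sum to $\mu_i(t+1)$. From time $t$ to $t+1$, it is multiplied by $B_{i,0}$ if track $i$ leaves at $t+1$, and by $B_{i,0}+B_{i,1}$ otherwise.

Let $\rho_i$ be the Perron root of the product of these matrices over one period. After $n$ periods, $\mu_i$ is within constant factors of $\rho_i^n$. So (11) forces $\rho_1=\rho_2$.

Fix a periodic pattern of departures in which some track, say track $1$, leaves $n_1\ge1$ times per period. Perron roots of positive matrices are simple, so $\rho_1-\rho_2$ is real analytic on the connected set of positive kernels. The root $\rho_2$ does not depend on $P(\cdot\mid\cdot,\mathrm{wait}_1)$. The root $\rho_1$ does: it equals $\nu(0)^{n_1}$ when $P(s',y\mid s,\mathrm{wait}_1)=\nu(y)/|\mathsf S|$. Hence $\rho_1-\rho_2$ is not identically zero, and it vanishes only on a null set.

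There are countably many periodic patterns. Outside the union of their null sets, no optimal policy is eventually periodic. ∎
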